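# Tight Integrality Gaps for Primal-Dual Cutting Planes in Resource-Constrained Project Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case strength of the primal-dual cutting planes that Tesch introduced for compact models of the Resource-Constrained Project Scheduling Problem (RCPSP). Without precedence constraints, all these cuts together yield exactly the optimal preemptive makespan. Our main result is that, for $d$ resources and no precedence constraints, the largest ratio of the non-preemptive to the preemptive makespan is $(1/4+o(1))\,d$ as $d\to\infty$. The ratio drops to $o(d)$ if no job needs more than half of two different resources. For $n$ jobs and arbitrarily many resources it is $\Theta(\log^2 n)$. With precedence constraints, the worst-case integrality gap of the compact models with all cuts is $\Theta(\min\{\sqrt n,\ d+\log n\})$. Up to a factor of two, our lower bounds on the gap also hold for the time-indexed model.

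## 1 Introduction

An instance of the *Resource-Constrained Project Scheduling Problem* (RCPSP) consists of a set $\mathcal J$ of $n$ jobs with lengths $p_j>0$, of $d$ resources with capacities $R_k>0$, and of acyclic precedence relations $\mathcal P$. Job $j$ runs without interruption, starts after its predecessors have ended, and occupies $r_{jk}\in[0,R_k]$ units of resource $k$ while it runs. We write $\mathrm{OPT}$ for the smallest makespan of a schedule that never exceeds a capacity. The jobs are *independent* if $\mathcal P=\emptyset$.

The time-indexed model of Pritsker et al. [16] grows with the scheduling horizon. The event-based models of Koné et al. [14] and Tesch [18, 19] avoid this, but have weak LP-relaxations. Tesch [18] therefore adds *primal-dual cutting planes*, which link the linear programs of Brucker & Knust [5] and Carlier & Néron [6] and include clique, cover and redundant function cuts. In his experiments, a few such cuts raise the dual bound considerably. This leads to the question of what the whole class can guarantee. For independent jobs the class yields the feasible-set bound of Mingozzi et al. [15], so the question is also how much can be gained by preemption.

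The gain from preemption is below 2 on identical machines [4], and its worst case on unrelated machines is 4 [9]. Independent jobs of equal length with $d$ resources form a vector bin packing problem, where the gap is $O(\log d)$ [3]; see [17] for the matching hardness result. For arbitrary lengths, Garey & Graham [12] showed that list scheduling is within a factor $d+1$ of the optimum, and Azar et al. [2] study small demands. With precedence constraints, ratios of $O(\log n)$ for one resource [1] and $O(d+\log n)$ in general [10] are known. We are not aware of an earlier lower bound on the gap for independent jobs that grows faster than $\log d$.

In this article, we show that this gap is linear in $d$ with leading constant exactly $1/4$. We also find its order as a function of $n$, and the order of the gap under precedence constraints as a function of both parameters.

## 2 Models and Bounds

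We first recall the three relaxations that we compare.

**Feasible-Set Bound (LB)** [15]. A job set $F$ is *feasible* if it respects all capacities and no two of its jobs are joined by a directed path in $\mathcal P$. A vector $\delta\ge0$ is *admissible* if $\sum_{j\in F}\delta_j\le1$ for all feasible $F$. By LP duality,

$$\mathrm{LB}:=\max_{\delta\text{ admissible}}\sum_j\delta_jp_j=\min\Big\{\sum_{F\text{ feasible}}y_F:\ \sum_{F\ni j}y_F=p_j\ \ \forall j,\ \ y\ge0\Big\}.\tag{1}$$

For independent jobs, LB is the optimal preemptive makespan.

For a job set $X$, let $p(X)$ be its total length and let $W(X)=\sum_{j\in X}p_j\sum_kr_{jk}/R_k$ be its *work*. The vectors $(r_{jk}/R_k)_j$ and the incidence vectors of precedence paths are admissible. Hence $W(\mathcal J)\le d\cdot\mathrm{LB}$, and every precedence path has length at most LB.

**Disaggregated Position Model (DP)** [18]. For $1\le v<w\le n+1$, the variable $z_{jvw}$ says that job $j$ starts at event $v$ and ends at event $w$. Event $v$ occurs at time $t_v$, and $\mu_{jv}$ is the time that $j$ spends between events $v$ and $v+1$. Put $u_{jv}=\sum_{v'\le v<w}z_{jv'w}$. The relaxation minimizes $t_{n+1}$ over nonnegative variables subject to

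$$\sum_{v<w}z_{jvw}=1,\qquad p_j\sum_{v\le v'<w'\le w}z_{jv'w'}\le t_w-t_v,\qquad\sum_jr_{jk}u_{jv}\le R_k,\tag{2}$$

$$\sum_{v<w:\ w>v'}z_{ivw}+\sum_{v<w:\ v\le v'}z_{jvw}\le1\qquad\text{for }(i,j)\in\mathcal P,\tag{3}$$

$$\sum_v\mu_{jv}\ge p_j,\qquad\mu_{jv}\le p_ju_{jv},\tag{4}$$

$$\sum_j\delta_j\mu_{jv}\le t_{v+1}-t_v,\tag{5}$$

each for all values of the free indices. Inequalities (5) are the primal-dual cuts. Let $\mathrm{LP}$ be the optimal value when they are imposed for *every* admissible $\delta$.

**Time-Indexed Model (DDT)** [16]. For integer lengths, $x_{jt}$ says that job $j$ starts at time $t$. Here the cuts read $\sum_j\delta_j\sum_{t-p_j<\tau\le t}x_{j\tau}\le1$. They include the resource constraints.

**Proposition 1.**

1. *Every instance satisfies $\mathrm{LP}\ge\mathrm{LB}$, with equality for independent jobs.*
2. *One can add $n$ jobs to any instance, without changing OPT or LB, such that $\mathrm{LP}\le2\,\mathrm{LB}$.*
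3. *For integer lengths and a horizon of at least $2\,\mathrm{LB}$, the relaxation of DDT with all cuts has value at most $2\,\mathrm{LB}$.*

*Proof.* 1. Summing (5) over $v$ gives $\mathrm{LP}\ge\mathrm{LB}$. A basic optimal solution of (1) uses at most $n$ sets $F_v$. Put $t_1=0$ and $t_{v+1}-t_v=y_{F_v}$. For $j\in F_v$ put $\mu_{jv}=y_{F_v}$ and $z_{j,v,v+1}=\mu_{jv}/p_j$. This satisfies (2), (4) and (5).

2. Number the jobs topologically. Add $n$ independent jobs of length $p_1$ with zero demands, and treat them like job 1. Put $t_v=(v-1)\mathrm{LB}/n$. For $j\le v<j+n$ put $z_{j,v,v+1}=1/n$ and $\mu_{jv}=p_j/n$. The numbering gives (3). The other constraints follow from $p_j\le\mathrm{LB}$, $r_{jk}\le R_k$ and (1).

3. Take the earliest-start schedule, which ignores resources, and average its shifts by $0,\dots,\lceil\mathrm{LB}\rceil-1$. Each shift respects $\mathcal P$ and ends by $2\,\mathrm{LB}$. At any time, job $j$ is active to an extent of at most $p_j/\mathrm{LB}$, so all cuts hold. ∎

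Parts 1 and 2 also apply to the two models of Koné et al. extended by (4) and (5), since fractional DP solutions map to solutions of these models [18, Theorem 1].

### 2.1 Worst-Case Gaps

**Theorem 1.** *Let $\rho(d)$ be the supremum of $\mathrm{OPT}/\mathrm{LB}$ over all instances with independent jobs and $d$ resources. Then $\rho(d)\ge d/4$ for every $d$, and*
$$\rho(d)=\big(\tfrac14+o(1)\big)\,d\qquad(d\to\infty).$$
*Over those of these instances in which every job has $r_{jk}>R_k/2$ for at most one $k$, the supremum is $o(d)$.*

**Theorem 2.** *For at most $n$ jobs and any number of resources, the largest ratio of OPT to the optimal preemptive makespan is $\Theta(\log^2n)$. The upper bound allows precedence constraints, and the lower bound uses independent jobs.*

**Theorem 3.** *For at most $n\ge2$ jobs, $d\ge1$ resources and arbitrary precedence constraints, the supremum of $\mathrm{OPT}/\mathrm{LB}$ is $\Theta(\min\{\sqrt n,\ d+\log n\})$.*

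By Proposition 1, the theorems give the integrality gaps in Table 1, and the lower bounds carry over to DDT up to a factor of two. The instances for Theorem 1 have very many jobs and large capacities. We do not determine $\rho(d)$ for individual $d$.

**Table 1.** Worst-case gap of the compact models with all primal-dual cuts

| given | independent jobs | precedence constraints |
|---|---|---|
| $d$ resources | $(1/4+o(1))\,d$ | unbounded, $\Theta(\log n)$ for fixed $d$ |
| $n$ jobs | $\Theta(\log^2n)$ | $\Theta(\sqrt n)$ |

### 2.2 Two Tools

A *batch* is a feasible set whose jobs start together. The first lemma is the shelf argument of Coffman et al. [8]. The second is a threshold representation in the manner of Chvátal & Hammer [7].

**Lemma 1.** *A set $X$ of independent jobs can be scheduled in time $\max_{j\in X}p_j+2W(X)$.*

*Proof.* Take the jobs by non-increasing length, and open a new batch whenever the next job $j$ does not fit into the current batch $B$. The set $B\cup\{j\}$ exceeds a capacity and all its jobs have length at least $p_j$. So the new batch has length $p_j\le W(B)+W(\{j\})$. Now sum over the batches. ∎

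**Lemma 2.** *Let $A,B$ be disjoint job sets, let $h:A\to\mathbb Z$ and $g:B\to\mathbb Z$, and let $m\ge1$ be an integer. There is a single resource that forces every feasible set $F$ to satisfy*
$$|F\cap A|\le1\qquad\text{and}\qquad g(b)\le h(a)\quad\text{for all }a\in F\cap A,\ b\in F\cap B.$$
*Every set $F$ with these properties and $|F\cap B|\le m$ respects its capacity.*

*Proof.* Shift all values into $\{0,\dots,H\}$ and use the capacity $R=3m(m+1)^H$. Give $a\in A$ the demand $R-m(m+1)^{h(a)}$, give $b\in B$ the demand $(m+1)^{g(b)}$, and give all other jobs demand zero. Two jobs of $A$ exceed $R$. A job $a$ leaves room for $m$ jobs with $g(b)\le h(a)$, but for none with $g(b)>h(a)$. ∎

## 3 Instances with Gap $d/4$

We construct $m=\lceil d/2\rceil$ classes of jobs. With preemption all classes run in parallel. Without it, essentially only two do.

Let $M$ be a large integer. Put $D_m=1$ and $D_i=MD_{i+1}^3$ for $i<m$. Let $N=D_1$ and $H=MmN$. The jobs of class $i$ are the lattice segments of slope $i$
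$$\{(x,\ Y+ix):\ x\in\mathbb Z,\ x_0\le x<x_0+D_i\},$$
where $x_0\in\{0,D_i,\dots,N-D_i\}$ and $Y\in\{1,\dots,H\}$. Such a job has length $D_i$ and *intercept* $Y$. The segments of one class are disjoint and have total length $NH$.

The resources enforce two rules.

- At most one job of each class runs at a time.
- A job $a$ of class $i$ may run with a job $c$ of class $l>i$ only if the intercept of $a$ lies between the minimum and the maximum of $y-ix$ over $(x,y)\in c$.

By Lemma 2, this takes two resources for each class $i<m$ and one for class $m$, hence at most $d$ in total.

The segments through a common lattice point form a feasible set. All segments lie in $[0,N)\times[1,H+mN]$. Spending one time unit on each lattice point gives
$$\mathrm{LB}\le(1+1/M)\,NH.$$

Now consider a non-preemptive schedule and classes $i<j<l$. Charge each overlapping pair $(a,b)$ from classes $i$ and $j$ to a member that starts last. No job is charged twice, so there are at most $2NH/D_j$ such pairs.

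Fix one pair, and let $c$ be a job of class $l$ that may run with both $a$ and $b$. Let $(x_0,y_0)$ be its first point. The second rule leaves at most $mD_l$ values for $y_0-ix_0$ and at most $mD_l$ values for $y_0-jx_0$. These two numbers determine $c$. Hence all such jobs $c$ have total length at most $m^2D_l^3\le m^2D_j/M$.

Sum over all pairs and all triples of classes. The jobs that ever run together with two jobs of smaller classes have total length at most $m^5NH/M$. Of the remaining jobs, no three run at the same time. Therefore
$$\mathrm{OPT}\ge\tfrac12\,(m-m^5/M)\,NH.$$
Letting $M\to\infty$ proves $\rho(d)\ge m/2\ge d/4$.

## 4 A Matching Upper Bound

In this section the jobs are independent, and we scale such that $R_k=1$ and $\mathrm{LB}=1$. Fix an optimal preemptive schedule. It processes job $j$ on a finite union of intervals $I(j)\subseteq[0,1)$ of measure $|I(j)|=p_j$.

Job $j$ *owns* resource $k$ if $r_{jk}>1/2$. At any time a resource has at most one owner. A job is *light*, *single* or *double* if it owns no resource, exactly one, or at least two. The construction of Section 3 spends two resources per class. The main task is to show that one resource per class can never give a linear gap.

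### 4.1 Double and Light Jobs

The next proof is the usual analysis of greedy scheduling with conflicts, compare [11].

**Lemma 3.** *The double jobs can be scheduled in time $d/4+1/2$.*

*Proof.* At most $d/2$ double jobs run at once, so their total length is at most $d/2$. Schedule them greedily, starting a job whenever one fits, and let $C$ be the makespan.

Suppose that $a$ runs alone at some time and $b\ne a$ runs alone later. Then $b$ was waiting while $a$ ran alone, so $\{a,b\}$ is infeasible. Hence the jobs that ever run alone have total length at most $\mathrm{LB}=1$. It follows that $2C-1\le d/2$. ∎

For light jobs we choose random starting times and postpone jobs that cause an overload. This idea is also used in [2].

**Lemma 4.** *For $d\ge2$, the light jobs can be scheduled in time $O(\sqrt d\log d)$.*

*Proof.* The total work is at most $d$. So the jobs with more than $\sqrt d$ demands above $1/4$ have total length at most $4\sqrt d$, and we run them one by one.

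Round the other lengths up to powers of two $q_j\le1$. Then $\sum_jq_jr_{jk}\le2$ for every $k$. Let $T=\lceil12\sqrt d\rceil$. Each job independently picks a uniformly random interval $[iq_j,(i+1)q_j)\subseteq[0,T)$ with $i\in\mathbb Z$.

Order the jobs by non-increasing $q_j$. For a job $j$, let $Z_k$ be the total demand for resource $k$ of the earlier jobs whose intervals contain that of $j$. Reject $j$ if $Z_k+r_{jk}>1$ for some $k$. Any two intervals are nested or disjoint, so the accepted jobs form a feasible schedule.

Given the interval of $j$, the variable $Z_k$ is a sum of independent terms in $[0,1/2]$, and $\mathbb EZ_k\le2/T$.

- If $r_{jk}>1/4$, rejection at $k$ needs $Z_k>1/2$. This has probability at most $4/T$.
- Otherwise it needs $Z_k>3/4$. The sum of the products of all ordered pairs of distinct terms is then at least $Z_k(Z_k-1/2)>3/16$. Its expectation is at most $4/T^2$, so the probability is at most $22/T^2$.

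Thus $j$ is rejected with probability at most $4\sqrt d/T+22d/T^2<1/2$. Perform $\lceil\log_2d\rceil$ rounds, each on the jobs rejected in the previous round. The jobs left at the end have expected work at most 1, and Lemma 1 finishes the schedule. ∎

### 4.2 Towers of Single Jobs

Fix an integer $f\ge2$. In Sections 4.2 and 4.3, the constants in $O$ and $\Omega$ depend only on $f$, and $d$ is sufficiently large in terms of $f$. A demand is *heavy* if it exceeds $1/(2f)$.

Let $X$ be a set of single jobs, and let $F(t)=\{a\in X:t\in I(a)\}$. Note that $|F(t)|\le d$. We assume:

- **(A)** $p(X)\ge d/f$.
- **(B)** Every job of $X$ has at most $2f^2$ heavy demands.
- **(C)** No $F(t)$ contains $f^5$ jobs whose lengths are within a factor $f^4$ of each other.

For $a,b\in X$ put $Q(a,b)=|I(a)\cap I(b)|/(d\,p_a)$. Then
$$\sum_a\frac{p_a}d\le1,\qquad\sum_bQ(a,b)\le1,\qquad\sum_ap_aQ(a,b)\le p_b,\qquad Q(a,b)\le\frac{p_b}{d\,p_a}.\tag{6}$$

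A *shape* $\pi$ assigns to each $l\in\{2,\dots,f\}$ a parent $\pi(l)\in\{1,\dots,l-1\}$. The *weight* of a job sequence is
$$w_\pi(a_1,\dots,a_f)=\frac{p_{a_1}}d\prod_{l=2}^fQ(a_{\pi(l)},a_l).$$
It describes a process that finds each job at a fresh random time of its parent. For each shape, the total weight is at most 1.

A *tower* is a sequence $(a_1,\dots,a_f)$ that forms a feasible set and satisfies $p_{a_{l+1}}\le p_{a_l}/f^2$ for all $l<f$.

**Lemma 5.** *Under (A)–(C), there is a shape for which the towers have total weight $\Omega(1)$.*

*Proof.* If $a$ owns $k$, let $s(a)=1-r_{ak}$ be its *slack*. If $k$ has an owner in $F(t)$, let $s_k(t)$ be the slack of this owner.

*Step 1: resources that are often owned together.* Let $c=2^{f-1}$. For a sequence $K$ of $c$ distinct resources, let $E(K)$ be the set of times $t$ such that

- every resource of $K$ has an owner in $F(t)$,
- the lengths of these owners are non-increasing along $K$, and
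- for each $k$ in $K$, each of the other $c-1$ owners uses at most $s_k(t)/f$ units of $k$.

By (A), we have $|F(t)|\ge d/(2f)$ on a set of measure at least $1/(2f)$. For an owned resource $k$, fewer than $f$ other jobs of $F(t)$ use more than $s_k(t)/f$ units of it. So the third condition excludes at most $fd^{c-1}$ of the $c$-subsets of $F(t)$.

It follows that $\sum_K|E(K)|=\Omega(d^c)$. Hence $\Omega(d^c)$ sequences $K$ satisfy $|E(K)|=\Omega(1)$. Fix one of them for Steps 2 and 3.

*Step 2: choosing $f$ resources.* Put $K_f=K$ and $E_{f+1}=E(K)$. For $l=f,\dots,1$, suppose that $K_l$ has $2^{l-1}$ entries and that $|E_{l+1}|=\Omega(1)$. Let $k_l$ be the last entry of $K_l$. We choose a subsequence $K_{l-1}$ of $\lfloor2^{l-2}\rfloor$ of the other entries.

For $t\in E_{l+1}$, let $a(t)$ be the owner of $k_l$ at time $t$, and let
$$B_l(t)=\{t'\in E_{l+1}\cap I(a(t)):\ s_k(t')\le s_k(t)\text{ for all }k\text{ in }K_{l-1}\}.$$
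Give the pairs $(t,t')\in E_{l+1}^2$ with $a(t)=a(t')=a$ the density $1/p_a$. The owners of $k_l$ have total length at most 1. By the Cauchy–Schwarz inequality, the total mass of the pairs is therefore
$$\sum_{a\text{ owns }k_l}\frac{|E_{l+1}\cap I(a)|^2}{p_a}\ge|E_{l+1}|^2.$$

This measure is symmetric in $t$ and $t'$. In at least one of the two orientations of a pair, $s_k(t')\le s_k(t)$ holds for at least $\lfloor2^{l-2}\rfloor$ of the $2^{l-1}-1$ other entries. So some choice of $K_{l-1}$ gives
$$\int_{E_{l+1}}\frac{|B_l(t)|}{p_{a(t)}}\,dt\ge2^{-c-1}|E_{l+1}|^2.$$
The integrand is at most 1. Hence there is a set $E_l\subseteq E_{l+1}$ of measure $\Omega(1)$ on which $|B_l(t)|=\Omega(p_{a(t)})$.

By construction, $k_1,\dots,k_f$ appear in this order in $K$, and $k_1,\dots,k_{l-1}$ belong to $K_{l-1}$.

*Step 3: choosing the jobs.* We draw owners $a_l$ of $k_l$ for $l=1,\dots,f$. After round $l$ we keep sets $T_1,\dots,T_l$ such that, for all $i,h\le l$,
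$$T_i\subseteq I(a_i)\cap E_{l+1},\qquad|T_i|=\Omega(p_{a_i}),\qquad s_{k_h}(t)\le s(a_h)\ \text{ for all }t\in T_i.\tag{7}$$

In round 1, draw $t_1$ uniformly from $E_1$. Let $a_1$ be the owner of $k_1$ at $t_1$, and put $T_1=B_1(t_1)$.

In round $l>1$, let $m_i$ be a median of $s_{k_l}$ on $T_i$ for each $i<l$. Let $\pi(l)$ be an index with the largest median. Draw $t_l$ uniformly from
$$\{t\in T_{\pi(l)}:\ s_{k_l}(t)\ge m_{\pi(l)}\},$$
and let $a_l$ be the owner of $k_l$ at $t_l$. Then replace each $T_i$ by its part with $s_{k_l}\le m_i$, and put $T_l=B_l(t_l)$.

The old sets keep at least half of their measure, and $m_i\le s(a_l)$. The new set is large because $t_l\in E_l$. For $t\in T_l$ and $h<l$ we have $s_{k_h}(t)\le s_{k_h}(t_l)\le s(a_h)$, and $s_{k_l}(t)=s(a_l)$. So (7) is maintained.

Every outcome $(\pi,a_1,\dots,a_f)$ has two properties. First, $p_{a_l}\le p_{a_{\pi(l)}}$, since both jobs run at $t_l\in E(K)$. Second, for $i\ne h$, any $t\in T_i$ shows that
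$$r_{a_i,k_h}\le s_{k_h}(t)/f\le s(a_h)/f.$$
Thus the $f$ jobs together respect the capacities of $k_1,\dots,k_f$.

We now bound the weight of the outcomes from below. Round 1 returns a given job $a$ with probability $O(p_a)$. Whatever the history, round $l$ returns parent $i$ and job $b$ with probability $O(d)\cdot Q(a_i,b)$. So an outcome has probability $O(d^f)\cdot w_\pi(a_1,\dots,a_f)$.

An outcome determines $k_1,\dots,k_f$, so it occurs for only $O(d^{c-f})$ sequences $K$. Summing the probabilities over the $\Omega(d^c)$ sequences from Step 1 shows that the set of all outcomes has weight $\Omega(1)$.

*Step 4: the other resources.* Two jobs *clash* if their lengths differ by a factor less than $f^2$, or if both have a heavy demand for the same resource. By (B) and (C), a given job clashes with at most $f^5+4f^3$ jobs of any $F(t)$. For given $a$ and $a'$, the sum of $Q(a',b)$ over the jobs $b$ that clash with $a$ is therefore $O(1/d)$. By (6), the sequences containing a clash have weight $O(1/d)$. We discard them.

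Consider a remaining outcome and a resource other than $k_1,\dots,k_f$. All $f$ demands for it are at most $1/2$, and at most one is heavy. Their sum is below 1, so the outcome is a feasible set.

Sorting the outcome by decreasing length gives a tower. Parents still precede their children, so the relabelled parent map is a shape and the weight is unchanged. There are only $O(1)$ permutations and shapes, which proves the lemma. ∎

### 4.3 From Towers to Schedules

We now fill a long job with shorter ones, fill these with still shorter ones, and so on. The sampling follows the top-down tree rounding of Garg et al. [13].

**Lemma 6.** *Under (A) and (B), some nonempty set $Y\subseteq X$ can be scheduled in time $4p(Y)/f$.*

*Proof.* If (C) fails, the $f^5$ jobs in question form a batch $Y$ of length at most $p(Y)/f$. Otherwise Lemma 5 gives a shape $\pi$ and a constant $\gamma\in(0,1)$ such that the towers have weight at least $f\gamma$.

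*Pruning.* Arrange the prefixes of the towers as a forest. For $l=f,\dots,2$, delete every prefix $(a_1,\dots,a_{l-1})$, together with its descendants, whose remaining continuations $b$ satisfy $\sum_bQ(a_{\pi(l)},b)<\gamma$. By (6), each step removes towers of weight at most $\gamma$. So some root $a_1$ survives, and we fix it.

At each surviving prefix $\nu$ of length $l-1<f$, choose a surviving continuation $b$ with probability $q(b\mid\nu)$ proportional to $Q(a_{\pi(l)},b)$. Then $q(b\mid\nu)\le Q(a_{\pi(l)},b)/\gamma$. The resulting random tower satisfies
$$\Pr[a_l=b\mid a_1,\dots,a_i]\le\gamma^{-(l-i)}\frac{p_b}{d\,p_{a_i}}\qquad(i<l).\t{}\tag{8}$$
If $\pi(l)\le i$, this follows from the last inequality of (6) and $p_{a_{\pi(l)}}\ge p_{a_i}$. If $\pi(l)>i$, it follows by induction on $l$ from (8) for $a_{\pi(l)}$ and the third inequality of (6).

*Sampling.* Label each prefix with its last job, and give it the length of that job. Select the root. If a prefix $\nu$ with label $a$ is selected, select each child with label $b$ independently with probability $q(b\mid\nu)\,p_a/p_b$. By (8), this number is at most $1/(\gamma d)\le1$.

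The selected children of $\nu$ have expected total length $p_a$. Hence the selected nodes at each of the $f$ depths have expected total length $p_{a_1}$.

*Repeated jobs.* Along a path, the length ratios in the selection probabilities telescope. So by (8), a selected node has in expectation at most $\gamma^{-f}/d$ selected descendants with a given label at a given depth.

Condition on the selection of a node with label $b$. Any other node with this label branches off at one of its proper ancestors, and the choices on the branch are independent of the condition. The expected number of such selected nodes is therefore at most $f^2\gamma^{-f}/d\le1/2$. Let $Y$ be the set of labels that are selected exactly once. Then
$$\mathbb E\,p(Y)\ge f\,p_{a_1}/2.$$

*Makespan.* Define the *span* of a selected node as the maximum of its length and the total span of its selected children. Start each node at the beginning of its span, and place the spans of its children consecutively from the same point. The nodes running at any time lie on one tower. So $Y$ is scheduled feasibly within the span $S$ of the root.

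Consider a selected node with label $a$ that is not a leaf of the forest. Each child has length at most $p_a/f^2$. The total length of the selected children thus has mean $p_a$ and variance at most $p_a^2/f^2$. Its expected excess over $p_a$ is at most $p_a/f$.

The span $S$ is at most $p_{a_1}$ plus the sum of these excesses over the selected nodes. Summing over the $f-1$ depths gives $\mathbb ES\le2p_{a_1}$. Hence some outcome satisfies $p(Y)\ge fS/4>0$. ∎

*Proof of Theorem 1.* The lower bound was shown in Section 3. For the upper bound, fix $f$ and let $d$ be large.

At any time, fewer than $2f$ jobs have a heavy demand for a given resource. So the single jobs with more than $2f^2$ heavy demands have total length at most $d/f$. We run them one by one.

Apply Lemma 6 repeatedly to the other single jobs, removing $Y$ each time, until less than $d/f$ of their length remains. Run this remainder one by one. The single jobs have total length at most $d$, so all of this takes time at most $6d/f$. With Lemmas 3 and 4,
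$$\mathrm{OPT}\le\frac d4+\frac12+\frac{6d}f+O(\sqrt d\log d).$$
The first two terms are absent if there are no double jobs. Since $f$ is arbitrary, both upper bounds follow. ∎

## 5 Dependence on the Number of Jobs

We prove Theorem 2. Job $j$ has *scale* $q$ if $q$ is the power of two with $q<p_j\le2q$.

**Upper Bound.** Take a preemptive schedule that respects $\mathcal P$, scaled to makespan 1. Each job shorter than $1/n$ forms its own batch, marked with a time at which it is processed. These batches have total length at most 1.

The other jobs have $O(\log n)$ scales. For each scale $q$, draw $\lceil\ln(2n)/q\rceil$ uniformly random times. A job of scale $q$ is processed at none of them with probability at most $1/(2n)$. So there is a choice that misses no job.

Assign each job to one drawn time of its scale at which it is processed. This gives batches of total length $O(\log n)$ per scale. Running all batches in the order of their times respects $\mathcal P$ and takes time $O(\log^2n)$.

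**Lower Bound.** We combine the standard random gap instances for set cover at many lengths. Let $m$ be large. For each of the $L=\Theta(\log m)$ powers of two $p\in[m^{0.1},m^{0.2}]$, create $m^2$ jobs of length $p$. Each receives an independent, uniformly random $p$-subset $I(j)$ of $\{1,\dots,m\}$.

A job set is to be feasible exactly if its subsets have a common point. To enforce this, introduce for every minimal infeasible set $G$ a resource of capacity $|G|-1$, with unit demands on $G$. Spending one time unit on each point shows that $\mathrm{LB}\le m$.

With probability tending to 1, the following two properties hold.

(i) *No five jobs share five points.* The expected number of violations is at most $(m^2L)^5\,m^5\,(m^{-0.8})^{25}=o(1)$.

(ii) *For every $p$, every set $H$ of at most $(m\ln m)/(4p)$ points is avoided by at least $m^{3/2}/2$ jobs of length $p$.* One job avoids $H$ with probability at least $(1-|H|/(m-p))^p\ge m^{-1/2}$. The Chernoff bound $e^{-m^{3/2}/8}$ outweighs the $L2^m$ choices of $p$ and $H$.

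Consider a schedule of makespan $C\le m\ln^2m$; if there is none, we are done. Label each time with a point common to all running jobs. Let $y_x$ be the total time with label $x$, and put $H_p=\{x:y_x\ge p/8\}$.

Assign each job of length $p$ to an interval $[ip/2,(i+1)p/2)$, $i\in\mathbb Z$, during which it runs throughout. All but $8C/p<m^{3/2}/2$ of these jobs share their interval with at least four others. By (i), such an interval carries at most four labels. One of them lies in $H_p$, and it belongs to all jobs of the interval.

By (ii), it follows that $|H_p|>(m\ln m)/(4p)$. Therefore
$$2C=2\sum_xy_x\ge\sum_p\frac p8\,|H_p|\ge\frac{L\,m\ln m}{32}.$$
Since $n=m^2L$, the ratio is $\Omega(\log^2n)$. ∎

## 6 Precedence Constraints

We prove Theorem 3. The $O(d+\log n)$ bound and the $\Omega(\log n)$ example adapt arguments from [1, 10] to LB.

**Upper Bounds.** Let $\mathrm{LB}=1$, and let $e_j$ be the earliest start of $j$ when resources are ignored. Then $e_j+p_j\le1$. Mark each job of scale $q$ with a multiple of $q$ in $(e_j,e_j+p_j]$.

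Jobs with equal scale and equal mark form a *group*. Marks increase strictly along precedence paths. So the jobs of a group are independent, and we may schedule the groups one after another in the order of their marks. Scale $q$ has at most $\min\{1/q,n\}$ groups. Lemma 1 gives
$$\mathrm{OPT}\le2d+\sum_q2q\min\{1/q,n\}=O(d+\log n).$$

For the second bound, run every job of scale $q<n^{-1/2}$ alone. This takes total time at most $2\sqrt n$.

For a larger scale $q$, put $\theta=\ln(nq^2)$. For each group, draw $\lceil\theta/q\rceil$ feasible sets from the probability distribution given by an optimal $y$ in (1). Their intersections with the group, with repeated jobs removed, are run as batches. A job is missed with probability at most $e^{-\theta}$, and is then run alone. The expected time for scale $q$ is at most
$$\frac{2\theta+2q}q+2nq\,e^{-\theta}\le\frac{2\ln(nq^2)+4}q.$$
The sum over the powers of two $q\ge n^{-1/2}$ is $O(\sqrt n)$.

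**A Gap of $\Omega(\log n)$.** Use one resource of capacity $L$. For $i=1,\dots,L$, create a precedence path with $2^i$ jobs of length $2^{-i}$ and demand 1. Between any two consecutive ones, insert a *separator* of length $2^{-L-1}$ and demand $L$. Then $n\le2^{L+2}$. Processing the jobs of demand 1 of all paths in parallel, and the separators alone, shows that $\mathrm{LB}\le2$.

In any schedule, the separators cut the remaining time into intervals. Each interval contains at most one job of each path. An interval of length $g$ thus contains jobs of total length at most $2g$. Hence $\mathrm{OPT}\ge L/2$.

**A Gap of $\Omega(\min\{\sqrt n,d\})$.** For $1\le i,j\le L$, create two unit jobs $A_{ij}$ and $B_{ij}$. Both jobs at $(i,j)$ precede both jobs at $(i',j')$ whenever $i<i'$ and $j<j'$.

The *lines* are the sets $\{A_{i1},\dots,A_{iL}\}$ and $\{B_{1j},\dots,B_{Lj}\}$, numbered from 1 to $2L$. The *position* of $A_{ij}$ is $j$, and that of $B_{ij}$ is $i$. For each position, apply Lemma 2 twice to the jobs at this position and all other jobs, with $m=L$. The values are the line numbers the first time and their negatives the second time.

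The instance has $2L^2$ jobs and $2L$ resources. Its feasible sets are exactly the subsets of lines, so $\mathrm{LB}\le2L$.

Since all lengths are 1, some optimal schedule is a sequence of batches. Call a job *inner* if its batch contains jobs of both smaller and larger position. Suppose that $A_{ij}$ and $B_{ij}$ are both inner. Then one batch contains $A_{ij_1}$ and $A_{ij_2}$ with $j_1<j<j_2$. Another contains $B_{i_1j}$ and $B_{i_2j}$ with $i_1<i<i_2$. But $A_{ij_1}$ precedes $B_{i_2j}$, and $B_{i_1j}$ precedes $A_{ij_2}$. So each batch comes before the other, a contradiction.

Thus at least $L^2$ jobs are not inner, while a batch contains at most two such jobs. Hence $\mathrm{OPT}\ge L^2/2$, and the gap is at least $L/4$. We take $L=\min\{\lfloor d/2\rfloor,\lfloor\sqrt{n/2}\rfloor\}$; for $d=1$ the bound is trivial.

Since $\min\{\sqrt n,\ d+\log n\}\le\min\{\sqrt n,d\}+\log n$, the two examples together match the upper bounds. ∎

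## References

1. Augustine, J., Banerjee, S., & Irani, S. (2009). Strip packing with precedence constraints and strip packing with release times. *Theoretical Computer Science*, 410, 3792-3803.
2. Azar, Y., Das, R., & Sun, H. (2026). Multidimensional resource scheduling with small demands. arXiv:2609.39349.
3. Bansal, N., Caprara, A., & Sviridenko, M. (2009). A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM Journal on Computing*, 39(4), 1256-1278.
4. Braun, O., & Schmidt, G. (2003). Parallel processor scheduling with limited number of preemptions. *SIAM Journal on Computing*, 32(3), 671-680.
5. Brucker, P., & Knust, S. (2003). Lower bounds for resource-constrained project scheduling problems. *European Journal of Operational Research*, 149(2), 302-313.
6. Carlier, J., & Néron, E. (2003). On linear lower bounds for the resource constrained project scheduling problem. *European Journal of Operational Research*, 149(2), 314-324.
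7. Chvátal, V., & Hammer, P. L. (1977). Aggregation of inequalities in integer programming. *Annals of Discrete Mathematics*, 1, 145-162.
8. Coffman, E. G., Garey, M. R., Johnson, D. S., & Tarjan, R. E. (1980). Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9(4), 808-826.
9. Correa, J. R., Skutella, M., & Verschae, J. (2012). The power of preemption on unrelated machines and applications to scheduling orders. *Mathematics of Operations Research*, 37(2), 379-398.
10. Das, R., & Sun, H. (2025). Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086.
11. Even, G., Halldórsson, M. M., Kaplan, L., & Ron, D. (2009). Scheduling with conflicts: online and offline algorithms. *Journal of Scheduling*, 12(2), 199-224.
12. Garey, M. R., & Graham, R. L. (1975). Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing*, 4(2), 187-200.
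13. Garg, N., Konjevod, G., & Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 66-84.
14. Koné, O., Artigues, C., Lopez, P., & Mongeau, M. (2011). Event-based MILP models for resource-constrained project scheduling problems. *Computers & Operations Research*, 38(1), 3-13.
15. Mingozzi, A., Maniezzo, V., Ricciardelli, S., & Bianco, L. (1998). An exact algorithm for the resource-constrained project scheduling problem based on a new mathematical formulation. *Management Science*, 44(5), 714-729.
16. Pritsker, A. A. B., Watters, L. J., & Wolfe, P. M. (1969). Multiproject scheduling with limited resources: A zero-one programming approach. *Management Science*, 16(1), 93-108.
17. Sandeep, S. (2021). Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854.
18. Tesch, A. (2016). *Improved Compact Models for the Resource-Constrained Project Scheduling Problem*. ZIB-Report 16-76.
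19. Tesch, A. (2020). A polyhedral study of event-based models for the resource-constrained project scheduling problem. *Journal of Scheduling*, 23, 233-251.
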